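# Safe Radii for the Robust Allocation of Operating Rooms: Sharp Asymptotics for Nonnegatively Correlated Lognormal Durations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Robust optimization; Parallel machines scheduling; Lognormal durations; Value-at-risk; Gaussian isoperimetry

## Abstract

Sagnol et al. allocate $n$ surgical jobs to $p$ operating rooms by minimizing the worst-case cost over a lognormal confidence region of radius $r$. We ask how large $r$ must be for this worst-case cost to bound a prescribed quantile of the random cost in every instance. Their rule gives $r=O(\sqrt{\log n})$, but it rests on a formula that is incorrect for $n\ge3$, and we show that the guarantee can fail. Correcting the formula gives $r\sim\sqrt{n/2}$.

Our main result determines the smallest valid radius up to a factor $1+o(1)$. It holds for independent or nonnegatively correlated log-durations, at a fixed confidence level, as $n\to\infty$, uniformly in $p\le n$. In particular, this radius is asymptotic to (i) $\frac12n^{1/4}\sqrt{\log n}$ if $p\ll\sqrt n\log n$, which includes a single sum of lognormals, and (ii) $\sqrt{\gamma p}$, with $\gamma\approx0.405$, if $p\gg\sqrt n\log n$. An explicit formula covers the transition. If negative correlations are allowed, the radius is asymptotic to $\sqrt n$ even for one room. For independent durations we also give guarantees that hold for every $n$.

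## 1 Introduction

A hospital assigns surgical cases to operating rooms before their durations are known, and pays for the overtime of each room. Denton et al. [8] introduced a robust version of this problem. Sagnol et al. [13] adapted it to lognormal durations, taking as uncertainty set the exponential of an ellipsoid of radius $r$. One attraction of their model is that the robust cost should be a risk certificate: for a suitable $r$, it should be exceeded with probability at most $\alpha$.

This paper studies the smallest radius with that property, which we call the *safe radius*. The argument of [13, Section 3.3] asks that, with probability $1-\alpha$, the random durations be dominated by a scenario of the uncertainty set. We shall see that this requires a radius of order $\sqrt n$, much more than is claimed there. However, domination is only a sufficient condition, so this leaves the question open.

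The standard probabilistic guarantees of robust optimization do not answer it. For constraints that are linear in independent light-tailed parameters, a radius of order $\sqrt{\log(1/\alpha)}$ suffices in every dimension [3]. Bertsimas, den Hertog and Pauphilet [4] treat constraints that are *concave* in a sub-Gaussian vector, whereas the overtime cost is *convex* in the underlying Gaussian vector. Tanaka et al. [14] recently gave a guarantee for independent lognormal parameters, using a different, convex uncertainty set.

The closest results come from structural reliability, where our radius is the Hasofer–Lind index [9]. Breitung [6] expresses the failure probability through this index and the curvatures of the failure surface, as the index grows in fixed dimension. Adhikari [1] studies the curvature correction in high dimension, for a quadratic approximation of the surface. Tail asymptotics for a fixed number of lognormal summands are given in [2]. So it is known that curvature can accumulate with the dimension. To our knowledge, its worst possible effect has not been determined, even for one sum of lognormals.

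The paper is organized as follows. Section 2 defines the safe radius and corrects the formula of [13]. Our main result, Theorem 3.2, is proved in Section 3. Its upper bound holds for every allocation under nonnegative correlations. The matching lower bound uses independent, identically distributed jobs, and applies to optimal allocations. Section 4 gives two non-asymptotic guarantees for independent durations, and Section 5 treats negative correlations. Section 6 presents a six-room counterexample to the guarantee of [13], and Section 7 draws practical consequences. As in [13], we speak of *jobs* and *machines*.

## 2 Problem Formulation

We write $\|\cdot\|$ for the Euclidean norm, $B_r$ for the closed ball of radius $r$ about the origin, and $y^+=\max(y,0)$. Positive parts and exponentials of vectors are taken elementwise. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. Throughout, $Z$ is a standard normal variable and $\boldsymbol X$ is a standard normal vector.

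An instance consists of jobs, machines with capacities $T_m\ge0$ and overtime rates $c_m^o\ge0$, and random durations $\boldsymbol d=\boldsymbol d(\boldsymbol X)$, where
$$\boldsymbol d(\boldsymbol w)=\exp(\boldsymbol\mu+A\boldsymbol w).$$
Here $A$ is a square matrix with nonzero rows $\boldsymbol\ell_j^T$. Put $\Sigma=AA^T$ and $\sigma_j=\|\boldsymbol\ell_j\|$. The instance is *independent* if $A=\operatorname{Diag}(\boldsymbol\sigma)$, which is the setting of [13]. It is *nonnegatively correlated* if $\Sigma_{ij}\ge0$ for all $i,j$.

An allocation $x$ gives a set of jobs $\mathcal J_m$ to each machine $m$. It costs
$$F(x;\boldsymbol d)=c^f(x)+\sum_m c_m^o\Big(\sum_{j\in\mathcal J_m}d_j-T_m\Big)^+,$$
where $c^f(x)$ is the fixed cost of the machines opened. The uncertainty set is $\mathcal D_r=\boldsymbol d(B_r)$, and we put
$$F_r(x)=\max_{\boldsymbol d\in\mathcal D_r}F(x;\boldsymbol d),\qquad F_r^*=\min_xF_r(x).$$

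The *coverage* of $x$ is $\mathbb P[F(x;\boldsymbol d)\le F_r(x)]$. Let $\Pi_{n,p}(r)$ be the infimum of the coverage over all allocations of all nonnegatively correlated instances with at most $n$ jobs and at most $p$ machines. The *safe radius* is
$$r^*(n,p,\alpha)=\inf\{r>0:\ \Pi_{n,p}(r)\ge1-\alpha\}.$$

In an independent instance with $n$ jobs, $\boldsymbol d$ is dominated by a point of $\mathcal D_r$ exactly when $\|\boldsymbol X^+\|\le r$. Conditioning on the signs of the $X_j$ shows that the coverage is at least
$$\bar P_n(r):=\mathbb P[\|\boldsymbol X^+\|\le r]=2^{-n}\sum_{k=0}^n\binom nk\mathbb P[\chi_k^2\le r^2],\tag{1}$$
where $\chi_0^2=0$. This is the classical chi-bar-squared law [10]. The solution of $\bar P_n(r)=1-\alpha$ is asymptotic to $\sqrt{n/2}$.

Lemma 3.4 of [13] gives, for the same probability,
$$P_n(r)=\Phi(r)^n-\big(\Phi(r)-\tfrac12\big)^n+2^{-n}\,\mathbb P[\chi_n^2\le r^2].\tag{2}$$
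This is correct only for $n\le2$. It counts every point with $\max_jw_j\le r$ that has a negative coordinate, including undominated points such as $(0.9r,0.9r,-1,\dots,-1)$. The function $P_n$ is increasing and $P_n(2\sqrt{\log n})\to1$. So the rule $P_n(r)=1-\alpha$ gives $r=O(\sqrt{\log n})$.

We shall use the Gaussian isoperimetric inequality [5]: for a closed set $K$ and $z\ge0$,
$$\mathbb P[\boldsymbol X\in K+B_z]\ge\Phi\big(\Phi^{-1}(\mathbb P[\boldsymbol X\in K])+z\big).$$

**Lemma 2.1.** *Let $0<\rho\le r$. If $K\supseteq B_r$ is closed and convex, then*
$$\Phi^{-1}\big(\mathbb P[\boldsymbol X\in K]\big)\ge\Phi^{-1}\big(\mathbb P[\boldsymbol X\in\tfrac\rho rK]\big)+r-\rho.$$
*Moreover, $\Phi^{-1}(\Pi_{n,p}(r))\ge\Phi^{-1}(\Pi_{n,p}(\rho))+r-\rho$.*

*Proof.* The first claim follows from $\frac\rho rK+B_{r-\rho}\subseteq\frac\rho rK+(1-\frac\rho r)K=K$. For the second, take $K=\{\boldsymbol w:F(x;\boldsymbol d(\boldsymbol w))\le F_r(x)\}$, which is closed, convex and contains $B_r$. Then $\frac\rho rK$ is the corresponding set at radius $\rho$ for the instance with matrix $\frac r\rho A$. That instance is again nonnegatively correlated. □

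## 3 Determining the safe radius

### 3.1 The main result

The contribution of one machine is measured by
$$\Gamma(b)=\sup_{u\ge0}\ \mathbb E\big(2u(Z+b)-u^2\big)^+,\qquad b\ge0.$$
Let $b_*=\sqrt{2/\pi}$, and define
$$\Psi(v)=\begin{cases}\Gamma(\sqrt v)&\text{if }0\le v\le2/\pi,\\ v+2/\pi&\text{if }v>2/\pi.\end{cases}$$

**Lemma 3.1.** *Let $t_0\approx0.612$ solve $\phi(t)=2t\bar\Phi(t)$, and let $\gamma=4t_0^2\bar\Phi(t_0)\approx0.405$.*

*(i) $\Psi$ is continuous, increasing and concave, with $\Psi(0)=\gamma$ and $v+\gamma\le\Psi(v)\le v+2/\pi$.*

*(ii) $b^2\le\Gamma(b)\le\Psi(b^2)$ for all $b\ge0$.*

*(iii) If $b\le b_*$, the supremum defining $\Gamma(b)$ is attained at some $u\in(0,2)$.*

The proof is in the appendix, together with a parametric formula for $\Gamma$. Since $(2uy-u^2)^+=y^2-\min\{y^2,(y-u)^2\}$, computing $\Gamma$ is a scalar quantization problem. The constants $2/\pi$ and $2\gamma$ are known from the optimal Gaussian quantizers with two and three levels [12].

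For $n\ge2$, let $R=R(n,p)$ be the unique positive solution of
$$R^2=p\,\Psi\Big(\frac{n\log^2n}{16\,p\,R^2}\Big).\tag{3}$$
Lemma 3.1(i) gives
$$R^2\ge\tfrac14\sqrt n\log n\qquad\text{and}\qquad R^2\ge\gamma p.\tag{4}$$
Solving (3) on the linear part of $\Psi$, we find
$$R^2=\frac p\pi+\sqrt{\frac{p^2}{\pi^2}+\frac{n\log^2n}{16}}\qquad\text{if }p\le\frac{\pi}{8\sqrt2}\sqrt n\log n.$$
If instead $p/(\sqrt n\log n)\to\infty$, the argument of $\Psi$ in (3) tends to $0$, and so $R^2\sim\gamma p$.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is an $n_0$ such that the following holds for all $n\ge n_0$ and $1\le p\le n$.*

*(i) $\Pi_{n,p}\big((1+\varepsilon)R+z\big)\ge\Phi(z)$ for all $z\ge0$.*

*(ii) There is an instance with $p$ machines and at most $n$ independent, identically distributed jobs in which*
$$\mathbb P[F(x;\boldsymbol d)\le F_r^*]\le\varepsilon$$
*for every allocation $x$ and every $r\le(1-\varepsilon)R$.*

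*Consequently, for fixed $\alpha\in(0,1)$, we have $r^*(n,p,\alpha)/R(n,p)\to1$ as $n\to\infty$, uniformly in $p\le n$. In particular,*
$$r^*(n,p,\alpha)\sim\begin{cases}\frac12n^{1/4}\sqrt{\log n}&\text{if }p/(\sqrt n\log n)\to0,\\[2pt] \sqrt{\gamma p}&\text{if }p/(\sqrt n\log n)\to\infty.\end{cases}$$

In the proof, $\varepsilon$ is fixed and $n$ is large. All $o(\cdot)$ and $O(\cdot)$ terms are uniform in $p$, the instance and the allocation.

We write $\psi(y)=e^y-1-y$, so that $0\le\psi(y)\le\frac12y^2e^{|y|}$. We need one covariance estimate. Let $U_j=\boldsymbol\ell_j^T\boldsymbol X$ and $e_j=e^{\sigma_j^2/2}$. If $\sigma_i,\sigma_j\le\sigma_0\le\frac12$ and $\Sigma_{ij}\ge0$, then
$$\begin{aligned}\operatorname{Cov}\big(\psi(U_i),\psi(U_j)\big)&=e_ie_j\psi(\Sigma_{ij})+(e_i-1)(e_j-1)\Sigma_{ij}\\&\le\big(\tfrac12\sigma_0^2e^{2\sigma_0^2}+\tfrac14\sigma_0^4e^{\sigma_0^2}\big)\Sigma_{ij}\ \le\ \sigma_0^2\Sigma_{ij}.\end{aligned}\tag{5}$$

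### 3.2 The upper bound

We begin with machines whose loads are Gaussian. Thanks to Lemma 2.1, it will be enough to obtain a coverage that is bounded away from zero.

**Lemma 3.3.** *Let $h(\boldsymbol y)=\sum_{m=1}^ph_m(y_m)$, where $h_m(y)=(s_my-\tau_m)^+$, $s_m>0$ and $\tau_m\ge0$. Assume that $C=\{\boldsymbol y:h(\boldsymbol y)\le G\}$ contains $B_r$, with $r>0$. Let $Z_1,\dots,Z_p$ be standard normal variables with any joint law. For $\boldsymbol b\ge\boldsymbol0$, $\Lambda\ge2$ and $\delta>0$, put*
$$\rho=(1+\delta)\Big[\Big(1+\frac1\Lambda\Big)\Big(\sum_m\Gamma(b_m)\Big)^{1/2}+2\Lambda^2\Big].$$
*Then*
$$\mathbb P\big[\boldsymbol Z+\boldsymbol b\in\tfrac\rho rC\big]\ge\frac{\delta}{1+\delta}-pe^{-\Lambda^2/2}.$$

*Proof.* Multiplying every $s_m$ by $r/\rho$ replaces $C$ by $\frac\rho rC$, so we may assume $r=\rho$. Put $Y_m=Z_m+b_m$ and $t_m=\tau_m/s_m$. We construct a deterministic vector $\boldsymbol y$ by splitting the machines into three classes.

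On $\mathcal M_1=\{m:b_m\ge\Lambda^2\}$, set $y_m=b_m+\Lambda$. Then $y_m^2\le(1+1/\Lambda)^2\Gamma(b_m)$ by Lemma 3.1(ii).

On $\mathcal M_2=\{m\notin\mathcal M_1:t_m>b_m+\Lambda\}$, set $y_m=0$.

On the remaining set $\mathcal M_3$, let $q_m=\mathbb P[Y_m>t_m]$ and $u_m=\mathbb E[Y_m\mid Y_m>t_m]$. Since $\mathbb E[Z\mid Z>\Lambda]\le\Lambda+1$, we have $0<u_m\le b_m+\Lambda+1\le2\Lambda^2$. Furthermore,
$$\mathbb E\,h_m(Y_m)=q_mh_m(u_m),\qquad q_mu_m^2=\mathbb E\big[(2u_mY_m-u_m^2)\mathbf 1_{Y_m>t_m}\big]\le\Gamma(b_m).$$
So $(q_m)$ is feasible for the fractional knapsack problem with profits $h_m(u_m)$, weights $u_m^2$ and capacity $\sum_{\mathcal M_3}\Gamma(b_m)$. That problem has an optimal solution with at most one fractional entry [7]. Rounding this entry up gives values $y_m\in\{0,u_m\}$ with
$$\sum_{\mathcal M_3}h_m(y_m)\ge\sum_{\mathcal M_3}\mathbb E\,h_m(Y_m),\qquad\sum_{\mathcal M_3}y_m^2\le\sum_{\mathcal M_3}\Gamma(b_m)+4\Lambda^4.$$
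Altogether, $(1+\delta)\|\boldsymbol y\|\le\rho$.

By Markov's inequality, $\sum_{\mathcal M_3}h_m(Y_m)\le(1+\delta)\sum_{\mathcal M_3}h_m(y_m)$ with probability at least $\delta/(1+\delta)$. Outside an event of probability at most $pe^{-\Lambda^2/2}$, every $Z_m$ is at most $\Lambda$, and then $h_m(Y_m)\le h_m(y_m)$ on $\mathcal M_1\cup\mathcal M_2$. When both events occur,
$$h(\boldsymbol Y)\le(1+\delta)h(\boldsymbol y)\le h\big((1+\delta)\boldsymbol y\big)\le G.\qquad\square$$

Now fix a nonnegatively correlated instance, an allocation $x$ and a radius $r>0$. We ignore machines that are empty or have $c_m^o=0$, since they never cause an overtime cost. For $j\in\mathcal J_m$, put
$$a_j=c_m^oe^{\mu_j},\qquad\tau_m=\Big(c_m^oT_m-\sum_{j\in\mathcal J_m}a_j\Big)^+,\qquad\boldsymbol g_m=\sum_{j\in\mathcal J_m}a_j\boldsymbol\ell_j,\qquad s_m=\|\boldsymbol g_m\|.$$
Nonnegative correlations give $s_m^2\ge\sum_{j\in\mathcal J_m}a_j^2\sigma_j^2>0$. Define $G=F_r(x)-F(x;\boldsymbol d(\boldsymbol0))\ge0$ and
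$$f(\boldsymbol w)=\sum_m\Big(\sum_{j\in\mathcal J_m}a_j\big(e^{\boldsymbol\ell_j^T\boldsymbol w}-1\big)-\tau_m\Big)^+.$$
Let $h$ and $C$ be as in Lemma 3.3, with these $s_m$, $\tau_m$ and $G$.

**Lemma 3.4.** *The coverage of $x$ is at least $\mathbb P[f(\boldsymbol X)\le G]$. Moreover, $B_r\subseteq C$ and*
$$a_j(e^{r\sigma_j}-1)\le G+\tau_m\qquad\text{for all }j\in\mathcal J_m.\tag{6}$$

*Proof.* Comparing machine by machine gives $F(x;\boldsymbol d(\boldsymbol w))\le F(x;\boldsymbol d(\boldsymbol0))+f(\boldsymbol w)$, with equality if $A\boldsymbol w\ge\boldsymbol0$. This proves the first claim. It also shows that $f(\boldsymbol w)\le G$ whenever $\boldsymbol w\in B_r$ is a nonnegative combination of the $\boldsymbol\ell_j$. The choice $\boldsymbol w=r\boldsymbol\ell_j/\sigma_j$ gives (6).

For a nonempty set $\mathcal I$ of machines, let $\boldsymbol g=\sum_{\mathcal I}\boldsymbol g_m$ and $\boldsymbol w=r\boldsymbol g/\|\boldsymbol g\|$. Using $e^y-1\ge y$ and $\boldsymbol g_m^T\boldsymbol g_{m'}\ge0$, we get
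$$G\ge r\|\boldsymbol g\|-\sum_{\mathcal I}\tau_m\ge r\Big(\sum_{\mathcal I}s_m^2\Big)^{1/2}-\sum_{\mathcal I}\tau_m\ge\sum_{\mathcal I}(s_my_m-\tau_m)$$
for every $\boldsymbol y\in B_r$. Maximizing over $\mathcal I$ gives $h(\boldsymbol y)\le G$. □

*Proof of Theorem 3.2(i).* Set
$$r=\Big(1+\frac\varepsilon2\Big)R,\qquad L=\tfrac12\log n+3\log\log n,\qquad\sigma_0=\frac Lr,\qquad\Lambda=2\sqrt{\log n}.$$
By (4), $\sigma_0\to0$. Call job $j$ *regular* if $\sigma_j\le\sigma_0$, and *volatile* otherwise. Let $n_m=|\mathcal J_m|$. We have $f(\boldsymbol X)=h(\boldsymbol Z+\boldsymbol Q+\boldsymbol V)$, where
$$Z_m=\frac{\boldsymbol g_m^T\boldsymbol X}{s_m},\qquad Q_m=\frac1{s_m}\sum_{\substack{j\in\mathcal J_m\\ \text{regular}}}a_j\psi(U_j),\qquad V_m=\frac1{s_m}\sum_{\substack{j\in\mathcal J_m\\ \text{volatile}}}a_j\psi(U_j).$$
Each $Z_m$ is standard normal. With $\boldsymbol b=\mathbb E\boldsymbol Q\ge\boldsymbol0$, we treat $\boldsymbol V$, $\boldsymbol Q-\boldsymbol b$ and $\boldsymbol Z+\boldsymbol b$ in turn.

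*The volatile jobs.* With probability at least $1-2/n$, we have $|U_j|\le\Lambda\sigma_j$ for all $j$. Put $\eta=\Lambda/r$, so that $\eta^2\le16/\sqrt n$ by (4). On this event, (6) gives, for a volatile job $j\in\mathcal J_m$ with $L_j=r\sigma_j>L$,
$$\frac{a_j\psi(U_j)}{G+\tau_m}\le\frac{\frac12\eta^2L_j^2e^{\eta L_j}}{e^{L_j}-1}\le\eta^2L_j^2e^{-(1-\eta)L_j}\le\eta^2L^2e^{-(1-\eta)L}=:\frac\beta n.$$
The last inequality uses $L\ge2/(1-\eta)$. We have $\beta\le16L^2e^{\eta L}/\log^3n=o(1)$, and
$$h(\boldsymbol V/\beta)\le\sum_m\Big(\frac{n_m}n(G+\tau_m)-\tau_m\Big)^+\le G.$$
Thus $\boldsymbol V\in\beta C$ with probability $1-o(1)$.

*The fluctuations of $\boldsymbol Q$.* By (5),
$$\operatorname{Var}Q_m\le\frac{\sigma_0^2}{s_m^2}\sum_{i,j\in\mathcal J_m}a_ia_j\Sigma_{ij}=\sigma_0^2.$$
Hence $\mathbb E\|\boldsymbol Q-\boldsymbol b\|^2\le p\sigma_0^2\le\sigma_0^2r^2/\gamma$. Since $B_r\subseteq C$, Markov's inequality gives $\boldsymbol Q-\boldsymbol b\in\sqrt{\sigma_0}\,C$ with probability at least $1-\sigma_0/\gamma$.

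*The main term.* By Cauchy–Schwarz,
$$b_m\le\frac{\sigma_0e^{\sigma_0^2/2}}{2s_m}\sum_{j\in\mathcal J_m}a_j\sigma_j\le\tfrac12\sigma_0e^{\sigma_0^2/2}\sqrt{n_m}.$$
For large $n$ it follows that
$$\|\boldsymbol b\|^2\le\frac{nL^2e^{\sigma_0^2}}{4r^2}\le\frac{n\log^2n}{16R^2}.$$
Pad $\boldsymbol b$ with zeros if there are fewer than $p$ machines. Lemma 3.1, Jensen's inequality and (3) then give
$$\sum_m\Gamma(b_m)\le p\,\Psi\big(\|\boldsymbol b\|^2/p\big)\le R^2.$$
Apply Lemma 3.3 with $\delta=\varepsilon/4$. With probability at least $\varepsilon/5-o(1)$, we have $\boldsymbol Z+\boldsymbol b\in\frac\rho rC$, where
$$\frac\rho r\le\frac{1+\varepsilon/4}{1+\varepsilon/2}+o(1).$$

For large $n$, the three events occur together with probability at least $\varepsilon/6$, and $\rho/r+\sqrt{\sigma_0}+\beta\le1$. The set $C$ is convex and contains the origin, so on these events $\boldsymbol Z+\boldsymbol Q+\boldsymbol V\in C$. This proves $\Pi_{n,p}(r)\ge\varepsilon/6$. Finally, Lemma 2.1 yields
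$$\Pi_{n,p}\big((1+\varepsilon)R+z\big)\ge\Phi\big(\Phi^{-1}(\varepsilon/6)+\varepsilon R/2+z\big)\ge\Phi(z).\qquad\square$$

### 3.3 The lower bound

*Proof of Theorem 3.2(ii).* This time, set
$$L=\tfrac12\log n-2\log\log n,\qquad\sigma=\frac LR,\qquad v=\frac{n\sigma^2}{4p},\qquad k_0=\Big\lfloor\frac8{\pi\sigma^2}\Big\rfloor.$$
By (4), $\sigma\to0$ and $\sigma^2e^L\le1/\log n$. The number $v$ is $1-o(1)$ times the argument of $\Psi$ in (3). Since $\Psi$ is positive, increasing and concave,
$$p\Psi(v)=(1-o(1))R^2.\tag{7}$$

We take $d_j=e^{\sigma X_j}$ and zero fixed costs. We shall choose the machines, and a number $F_0$, so that:

- (a) some allocation satisfies $F_r(x)\le F_0+(1+o(1))r^2$ for all $r\le R$;
- (b) every allocation has expected cost at least $F_0+(1-o(1))R^2$;
- (c) the cost of every allocation has variance $O(R^2)$.

For $r\le(1-\varepsilon)R$, (a) and (b) show that every expected cost exceeds $F_r^*$ by at least $\varepsilon R^2/2$. By (c) and Chebyshev's inequality, $\mathbb P[F(x;\boldsymbol d)\le F_r^*]=O(R^{-2})$, which proves the claim.

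*A building block.* For $k\ge1$ and $u>0$, put $b=\sigma\sqrt k/2$. A *$(k,u)$-machine* has overtime rate $c=u/b$ and capacity $T=k+ub$. If it receives $k$ jobs, with total duration $S_k$, its cost is
$$c(S_k-T)^+=(2uY-u^2)^+,\qquad\text{where } Y=\frac{S_k-k}{2b}.$$
In a scenario $\boldsymbol w\in\mathbb R^k$ with $\|\boldsymbol w\|\le R$, we have $S_k-k\le\sigma\sqrt k\|\boldsymbol w\|+\frac12\sigma^2e^L\|\boldsymbol w\|^2$. Since $2u\|\boldsymbol w\|-u^2\le\|\boldsymbol w\|^2$,
$$c(S_k-T)^+\le\big(1+\tfrac12c\sigma^2e^L\big)\|\boldsymbol w\|^2.\tag{8}$$
For random durations, $Y=Z+Q$, with $Z=k^{-1/2}\sum_jX_j$ and $Q=\frac1{2b}\sum_j\psi(\sigma X_j)$. Here $b\le\mathbb EQ\le be^{\sigma^2/2}$, and $\operatorname{Var}Q\le\sigma^2$ by (5). Therefore
$$\mathbb E|Y-Z-b|\le2\sigma\qquad\text{if }b\le b_*.\tag{9}$$

We use two further facts. First, for fixed $T$, the sequence $i\mapsto\mathbb E(S_i-T)^+$ is convex, because a job adds more overtime to a larger load. Second, the machines have independent costs and $y\mapsto(y-T)^+$ is 1-Lipschitz. So if all rates are at most $c$, every allocation satisfies
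$$\operatorname{Var}F\le c^2n\operatorname{Var}d_1\le2c^2n\sigma^2.\tag{10}$$

*Case 1: $n/p\le k_0$.* Let $k=\lfloor n/p\rfloor\ge n/(2p)$. Then $v-\sigma^2/4\le b^2\le v\le2/\pi$. Let $u\in(0,2)$ attain $\Gamma(b)$. Take $kp$ jobs, $p$ identical $(k,u)$-machines, and $F_0=0$.

Since $\sigma\le L/\sqrt{\gamma p}$, we have
$$c\sigma^2e^L=\frac{2u\sigma e^L}{\sqrt k}=O\Big(\frac{Le^L}{\sqrt n}\Big)=o(1).$$
Summing (8) proves (a) for the allocation with $k$ jobs per machine. By convexity, this allocation minimizes the expected cost. By (9), that minimum is at least $p(\Gamma(b)-o(1))$, which equals $p\Psi(v)-o(p)$ because $\Psi$ is uniformly continuous on $[0,2/\pi]$. So (b) follows from (4) and (7). Finally, $c^2n\sigma^2=4u^2n/k=O(p)$, so (10) gives (c).

*Case 2: $n/p>k_0$.* Let $k=k_0$, so that $b\le b_*$ and $b\to b_*$. Take $n$ jobs and $p-1$ identical $(k_0,2b)$-machines. These have rate $2$ and capacity $T=k_0+2b^2$. Add a last machine with rate $1$ and capacity $0$.

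The *reference allocation* gives $k_0$ jobs to each of the first $p-1$ machines, and the other $k'=n-(p-1)k_0\ge1$ jobs to the last. Put $b'=\sigma\sqrt{k'}/2$ and $F_0=k'+b'^2$. The last machine costs $S_{k'}\le F_0+(S_{k'}-F_0)^+$, and the second term is the cost of a $(k',b')$-machine. Summing (8) proves (a). Since $n\sigma^2=4pv\le4R^2$, (10) proves (c).

An allocation with $k_m$ jobs on machine $m$ has expected cost
$$ne^{\sigma^2/2}+\sum_{m<p}\omega(k_m),\qquad\text{where }\ \omega(i)=2\,\mathbb E(S_i-T)^+-ie^{\sigma^2/2}.$$
We have $S_{k_0}-T=2b(Y-b)$ and $\mathbb E|d_1-1|\to0$. Hence (9) gives
$$\omega(k_0\pm1)-\omega(k_0)\ \longrightarrow\ \mathbb E|2b_*Z\pm1|-\mathbb E|2b_*Z|>0.$$
As $\omega$ is convex, it is minimized at $k_0$ for large $n$. So the reference allocation minimizes the expected cost.

In that allocation, each of the first $p-1$ machines has expected cost $4b\,\mathbb E(Y-b)^+=4/\pi+o(1)$. The last has expected cost $k'e^{\sigma^2/2}\ge F_0+b'^2$, and $b'^2=pv-(p-1)b^2\ge pv-2(p-1)/\pi$. The total is therefore at least
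$$F_0+pv+(p-1)\Big(\frac2\pi-o(1)\Big)\ \ge\ F_0+p\Psi(v)-o(p)-1.$$
By (4) and (7), this proves (b). □

### 3.4 Discussion of Theorem 3.2

For one machine, the rate has a simple informal explanation. With identical jobs, the mean load is reached at $\boldsymbol w=(\sigma/2,\dots,\sigma/2)$, which has norm $\sigma\sqrt n/2$. So larger values of $\sigma$ call for larger radii. But once $e^{\sigma r}$ is much larger than $\sqrt n$, the worst scenario lengthens a single job, and the robust cost becomes very large. The hardest instances satisfy both $r\approx\sigma\sqrt n/2$ and $\sigma r\approx\frac12\log n$, which gives $r^2\approx\frac14\sqrt n\log n$.

The theorem also covers small $\alpha$. A single job on a machine of capacity zero shows that $r^*\ge\Phi^{-1}(1-\alpha)$. Hence, uniformly in $\alpha\le\frac12$, the safe radius is within a factor $2+o(1)$ of $R+\Phi^{-1}(1-\alpha)$. It is asymptotic to $R$ whenever $\log(1/\alpha)=o(R^2)$.

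We have not estimated $n_0$, and the errors in the proof decay slowly. Also, the instances of Section 3.3 have $\sigma\to0$. The next section gives bounds for finite $n$ and for given $\sigma_j$.

## 4 Alternative choices of the radius

In this section the instances are independent.

### 4.1 A bound in terms of the total log-variance

The next result replaces the $n$ degrees of freedom in (1) by $p$. It uses Kwapień's theorem [11]: if $g$ is convex and $g(\boldsymbol X)$ is integrable, then $\mathbb P[g(\boldsymbol X)\le\mathbb Eg(\boldsymbol X)]\ge\frac12$.

**Proposition 4.1.** *In an independent instance with $p$ machines, every allocation has coverage at least*
$$\bar P_p\Big(r-\sqrt{r\|\boldsymbol\sigma\|/2}\Big)\qquad\text{for all }r\ge\|\boldsymbol\sigma\|/2.$$

*Proof.* For a nonempty machine $m$, let $S_m(\boldsymbol w)$ be its load. Put $W_m(t)=\max_{B_t}S_m$ and $b_m=\frac12(\sum_{j\in\mathcal J_m}\sigma_j^2)^{1/2}$. For $t\ge b_m$ and $\theta=\sqrt{t/b_m}$,
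$$\mathbb E\,S_m(\theta\boldsymbol X)=S_m(\theta^2\boldsymbol\sigma/2)\le W_m(\theta^2b_m)=W_m(t).$$
By Kwapień's theorem, the convex set $K=\{S_m\le W_m(t)\}\supseteq B_t$ satisfies $\mathbb P[\boldsymbol X\in K/\theta]\ge\frac12$. Lemma 2.1 then gives
$$\mathbb P[S_m(\boldsymbol X)\le W_m(t)]\ge\Phi\big(t-\sqrt{tb_m}\big).$$

Let $\rho_m=\min\{t\ge b_m:S_m(\boldsymbol X)\le W_m(t)\}$ and $\zeta_m=\rho_m-\sqrt{\rho_mb_m}$. The $\zeta_m$ are independent, nonnegative and stochastically dominated by $Z^+$. So $\mathbb P[\|\boldsymbol\zeta\|\le z]\ge\bar P_p(z)$ for $z\ge0$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\boldsymbol\rho\|-\sqrt{\|\boldsymbol\rho\|\,\|\boldsymbol b\|}\le\|\boldsymbol\zeta\|,\qquad\text{and}\qquad\|\boldsymbol\rho\|\ge\|\boldsymbol b\|=\|\boldsymbol\sigma\|/2.$$
Thus $\|\boldsymbol\zeta\|\le r-\sqrt{r\|\boldsymbol b\|}$ implies $\|\boldsymbol\rho\|\le r$. In that case, the scenarios attaining the values $W_m(\rho_m)$ combine into one scenario of $\mathcal D_r$, in which every machine has at least its realized load. □

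### 4.2 Log-variances bounded from below

**Proposition 4.2.** *Fix $s>0$ and $\alpha\in(0,\frac12)$. Let $q_n$ be the $(1-\alpha)$-quantile of $\sum_{j=1}^n(e^{sX_j}-1)^+$, and let $r_n=s^{-1}\log(1+q_n)$.*

*(i) In an independent instance with $n$ jobs and all $\sigma_j\ge s$, every allocation has coverage at least $1-\alpha$ at radius $r_n$.*

*(ii) As $n\to\infty$, $r_n=s^{-1}\log(\kappa n)+o(1)$, where $\kappa=e^{s^2/2}\Phi(s)-\frac12$.*

*(iii) For every $\varepsilon>0$, there are such instances, with $n$ machines, in which an optimal allocation at radius $r_n-\varepsilon$ has coverage tending to $0$.*

*Proof.* (i) With probability at least $1-\alpha$, the numbers $\theta_j=(e^{sX_j}-1)^+/q_n$ sum to at most $1$. The function $y\mapsto(1+y)^{\sigma_j/s}-1$ is convex and vanishes at $0$. On this event, therefore, $e^{\sigma_jX_j}-1\le\theta_j(e^{\sigma_jr_n}-1)$. By (6),
$$f(\boldsymbol X)\le\sum_m\Big((G+\tau_m)\sum_{j\in\mathcal J_m}\theta_j-\tau_m\Big)^+\le G,$$
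and Lemma 3.4 applies.

(ii) This is the law of large numbers, since $\kappa=\mathbb E(e^{sZ}-1)^+$.

(iii) Take $d_j=e^{sX_j}$, $T_m=c_m^o=1$ and zero fixed costs. Every allocation costs at least $\sum_j(d_j-1)$. The allocation with one job per machine attains this bound in its worst scenario, so it is optimal. Expanding the exponential gives
$$F_r^*=\max_{\boldsymbol w\in B_r}\sum_j(e^{sw_j}-1)\le sr\sqrt n+\psi(sr).\tag{11}$$
At $r=r_n-\varepsilon$, the right side is $(e^{-s\varepsilon}+o(1))\kappa n$. The random cost divided by $n$ tends to $\kappa$ in probability. □

The bound (11) also shows that the rule of [13] fails for one machine and any fixed $s$. For $r=O(\sqrt{\log n})$, the worst-case total duration is $n+o(n)$, while the random total is concentrated around $ne^{s^2/2}$. On a machine of capacity zero, the coverage therefore tends to $0$.

## 5 Extension: negative correlations

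The sign assumption in Theorem 3.2(i) cannot be dropped.

**Proposition 5.1.** *Let $n\ge2$, $p\ge1$ and $r>0$, and allow arbitrary correlations. The infimum of the coverage over instances with $n$ jobs and at most $p$ machines lies between $\mathbb P[\chi_n^2\le r^2]$ and $\mathbb P[\chi_{n-1}^2\le r^2]$. For fixed $\alpha$, the smallest valid radius is therefore asymptotic to $\sqrt n$.*

*Proof.* The lower bound is $\mathbb P[\boldsymbol X\in B_r]$. For the upper bound, let $H=I-\frac1n\boldsymbol1\boldsymbol1^T$, $A=\sigma H$ and $\boldsymbol\mu=\boldsymbol0$. Take one machine with capacity $0$, rate $1$ and no fixed cost. Since $\boldsymbol1^TH=\boldsymbol0^T$,
$$\sigma^{-2}\big(F(x;\boldsymbol d(\boldsymbol w))-n\big)\longrightarrow\tfrac12\|H\boldsymbol w\|^2\qquad(\sigma\to0),$$
uniformly on bounded sets. So the coverage tends to $\mathbb P[\|H\boldsymbol X\|\le r]=\mathbb P[\chi_{n-1}^2\le r^2]$. □

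In this example, each pair of log-durations has correlation only $-1/(n-1)$.

## 6 A numerical example

The guarantee of [13, Proposition 3.5] can already fail at the scale of one department. Take $n=p=6$, $\alpha=0.1$ and $d_j=e^{0.4X_j}$. Since $P_6(2.15)\approx0.902$, the rule $P_6(r)=0.9$ gives $r<2.15$.

As $0.4r<1$, the function $y\mapsto e^{0.4r\sqrt y}$ is concave on $[0,1]$. So the largest total duration of $k$ jobs over $\mathcal D_r$ is $W(k)=ke^{0.4r/\sqrt k}$, and $W$ is concave on $[1,\infty)$. Give every machine rate $1$, no fixed cost and capacity $T=W(2)-W(1)$. With one job per machine, the robust cost is
$$\max_{1\le k\le6}\big(W(k)-kT\big)=W(1)-T=W(2)-2T>0.$$
Any allocation with two jobs on one machine has robust cost at least $W(2)-T$. So the optimal allocations are those with one job per machine.

The random cost exceeds $F_r^*$ if some $X_j$ exceeds $r$, or if two of them exceed $r/\sqrt2$. With $q=\Phi(2.15/\sqrt2)\approx0.9358$, the coverage is thus at most
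$$q^6+6q^5\big(\Phi(2.15)-q\big)\approx0.880<0.9.$$
On the other hand, $\bar P_6(2.6)\approx0.903$. So $r=2.6$ is valid for every independent instance with six jobs.

## 7 Managerial implications

First, a robust cost computed with the rule (2) should not be reported as a bound on the value-at-risk. This does not affect the algorithms of [13], nor their experiments if $r$ is read as a tuning parameter.

Second, for independent durations, one can use the smallest of the radii given by (1), Proposition 4.1 and Proposition 4.2. All three can be computed before the allocation is optimized.

Third, correlations matter. In the worst case and to first order, nonnegative correlations need no larger radius than independence, provided that they are built into $\mathcal D_r$. Weak negative correlations can require the full chi-squared radius.

## 8 Conclusion

For nonnegatively correlated lognormal durations and a fixed confidence level, we have determined the safe radius to first order as $n\to\infty$. It has order $\sqrt p+n^{1/4}\sqrt{\log n}$. The first term comes from the overtime thresholds of the machines, and the second from the curvature of the exponential.

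Two questions remain open. One is the sharp constant when $\log(1/\alpha)$ is comparable to $R^2$. The other is the exact safe radius for small $n$ and $p$.

## Appendix A Proof of Lemma 3.1

Let $\lambda(t)=\phi(t)/\bar\Phi(t)=\mathbb E[Z\mid Z>t]$. We have $\lambda'=\lambda(\lambda-t)>0$ and $1-\lambda'=\operatorname{Var}(Z\mid Z>t)>0$. The function $\mathbb E(Z-t)^+=\bar\Phi(t)(\lambda(t)-t)$ has derivative $-\bar\Phi(t)$.

With $t=u/2-b$, the quantity maximized in $\Gamma(b)$ is $2u\,\mathbb E(Z-t)^+$. Its derivative in $u$ is $2\bar\Phi(t)(\lambda(t)-2t-b)$, which is positive at $u=0$. The function $\lambda(t)-2t$ has derivative less than $-1$. So there is a unique maximizer, and it satisfies
$$b=\lambda(t)-2t,\qquad u=2(\lambda(t)-t)=b+\lambda(t),\qquad\Gamma(b)=\bar\Phi(t)\,u^2.\tag{12}$$
As $b$ increases from $0$ to $b_*=\lambda(0)$, the parameter $t$ decreases from $t_0$ to $0$, and $u$ increases from $2t_0$ to $2b_*<2$. This proves (iii). It also gives $\Gamma(0)=\gamma$ and $\Gamma(b_*)=4/\pi$, so $\Psi$ is continuous.

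By the envelope theorem, $\Gamma'(b)=2u\bar\Phi(t)$. For $0<v=b^2\le2/\pi$, it follows that
$$\Psi'(v)=\frac{2\bar\Phi(t)(\lambda(t)-t)}{\lambda(t)-2t}.$$
This equals $1$ at $t=0$. For $0\le t<t_0$, its logarithmic derivative in $t$ is
$$-\frac1{\lambda-t}+\frac{2-\lambda'}{\lambda-2t}>0.$$
Hence $\Psi'$ decreases to $1$ as $v$ increases to $2/\pi$, and it equals $1$ afterwards. So $\Psi$ is concave, and $\Psi(v)-v$ is nondecreasing from $\gamma$ to $2/\pi$. This proves (i).

For (ii), the choice $u=b$ gives $\Gamma(b)\ge b^2$. It remains to show that $\Gamma(b)\le b^2+2/\pi$. By (12) and Cauchy–Schwarz,
$$\Gamma(b)=\bar\Phi(t)\big(b+\lambda(t)\big)^2\le\bar\Phi(t)\Big(\frac{b^2}{\bar\Phi(t)}+\frac{\lambda(t)^2}{\Phi(t)}\Big)=b^2+\frac{\phi(t)^2}{\Phi(t)\bar\Phi(t)}.$$
The square $[-|t|,|t|]^2$ lies in the disc of radius $\sqrt2\,|t|$. Comparing their Gaussian measures gives $(2\Phi(t)-1)^2\le1-e^{-t^2}$. Equivalently, $4\Phi(t)\bar\Phi(t)\ge e^{-t^2}=2\pi\phi(t)^2$, so the last fraction is at most $2/\pi$. □
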